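# Analog Secure Distributed Matrix Multiplication with Polynomial Noise Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reduce the Gaussian noise needed for analog secret sharing and secure distributed matrix multiplication (SDMM) from exponential to polynomial in the number of colluding parties. To share $m$ symbols among $n$ parties with leakage $\delta$ per symbol against any $t$ of them, Makkonen and Hollanti use a variance of order $mt(en/t)^{2t-2}/\delta$. We show that $2t/\delta$ suffices at the same rate, if symbols are encoded in groups of four by a random quaternionic unitary matrix drawn independently of the data and the coalition. With fixed matrices and longer groups, $24mt/\delta$ suffices. When the noise fills all $n-m$ spare dimensions, the randomized scheme is optimal within a factor of two as $\delta\to0$ among schemes with orthonormal generator matrices. For the inner partitioning, we obtain SDMM schemes with these variances and exactly the worker counts of the real schemes of Makkonen and Hollanti. Over $\mathbb C$, we also prove the existence of inner and outer partitioning schemes whose noise variance and decoding coefficients are polynomial in the number of workers $N$, even with linearly many colluders and stragglers. Their recovery thresholds exceed those of the complex MatDot and GASP schemes by about $\varepsilon N$, for any fixed $\varepsilon>0$.

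## I. Introduction

In secure distributed matrix multiplication (SDMM), a user computes a product $AB$ with the help of $N$ workers, any $X$ of whom may pool their data to learn about $A$ and $B$. The problem was posed in [2], and efficient schemes over finite fields include those of [3], [4].

Real and complex data can be processed directly in floating point arithmetic if the uniform masks are replaced by Gaussian noise [1], [5]. A small amount of information then leaks. Larger noise reduces the leakage, but the rounding errors in the product grow in proportion to the noise variance. The variance needed for a given leakage therefore limits the accuracy of a scheme.

Makkonen and Hollanti [1, Theorem 2] share $m$ symbols among $n$ parties using $t$ noise symbols and Vandermonde matrices on the $n$th roots of unity. They prove that any $t$ parties learn at most $\delta$ nats per symbol when

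$$
\sigma^2=\frac1\delta\cdot\frac{t^3m}{4^{t-1}\Pi(t-1)^2}\,n^{2t-2},\qquad \Pi(j)=\lfloor j/2\rfloor!\,\lceil j/2\rceil!. \tag{1}
$$

This is of order $mt(en/t)^{2t-2}/\delta$. All of their SDMM schemes rely on (1), and their experiments show an error that grows exponentially with the number of colluding workers. We remove this growth by changing the generator matrices.

### A. Contributions and Related Work

Our results are as follows.

- **Linear noise variance (Theorem 1).** With the same rate and the same number of noise symbols per secret symbol, (1) can be replaced by $2t/\delta$. Symbols are encoded in groups of four by a random matrix, which may be revealed once the coalition and the input distribution are chosen. Fixed matrices achieve $24mt/\delta$ with groups of size $O\big(1+\log\binom nt/(m\delta)\big)$. For fixed $\delta$ and $t=O(m)$, both schemes have variance bounded independently of $n$.

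- **A converse (Theorem 2).** Consider all schemes with orthonormal generator matrices, a class that contains those covered by (1). When its noise fills all $n-m$ spare dimensions, our randomized scheme is optimal in this class within a factor of $12$ for $\delta\le t/(2n)$, and within a factor of $2$ as $\delta\to0$.

- **SDMM without additional workers (Theorem 3).** For the inner partitioning into $M$ blocks, the variances of Theorem 1 are achieved with $M+2X$ workers, or with recovery threshold $2M+4X-1$ when there are stragglers. These are the parameters of the real DFT and real MatDot schemes of [1]. The inner dimension must be divisible by $M$ times the group size.

- **Many stragglers and the outer partitioning (Theorem 4 and Corollary 1).** Over $\mathbb C$ and for fixed $\varepsilon>0$, there exist schemes with fixed matrices, no grouping, and recovery thresholds $2M+2X+\lceil\varepsilon N\rceil$ and $2KL+2X+\lceil\varepsilon N\rceil$. Their noise variance is $N^{C}/\delta$ and their coefficients are at most $N^C$, where $C$ depends only on $\varepsilon$. In comparison, the condition number bound of [1, Theorem 3] for $S$ stragglers is $N^{S+2}/S!$.

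Sharper estimates for inverse Vandermonde matrices cannot give these results, because square contiguous submatrices of the Fourier matrix are exponentially ill-conditioned. The exact rate was found by Shah and Urschel [6]. The encoding basis in analog coded computing is optimized numerically in [7]. Approximate multiplication under differential privacy is a different problem, studied in [8].

We use several earlier ideas. Random frames as analog codes, and the spectra of their subframes, are studied in [9], [10]. Real matrix representations of complex numbers are used for coded computing in [1], [11], and we use the quaternionic analogue. Securing an arbitrary inner code by precoding is familiar from network coding [12]. We cancel noise by orthogonality as in [3], and tolerate stragglers with a trigonometric version of the OrthoMatDot code [13]. Lemma 2 is a form of Aomoto's integral [14]. The algebraic structure in Section V is that of Chen and Cramer [15], with batching as in Lagrange coded computing [16]. Our contribution there is the control of the noise and the coefficients, which rests on a theorem of Magee, Naud and Puder [17].

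### B. Organization

Section II fixes the definitions. Section III contains the secret sharing scheme and the converse. Section IV applies the scheme to SDMM, and Section V treats many stragglers and the outer partitioning. Two technical lemmas are proved in the Appendix.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. Vectors are columns, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The positive semidefinite order is denoted by $\preceq$.

### A. Information Theory

We need two standard facts; see [1, Lemmas 1 and 2] and their proofs.

**Lemma 1.**

(i) *If $Q=\mathbb E[ss^*]$ and $z\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $s$, then*
$$
I(s;Hs+z)\le\log\det(I+\sigma^{-2}HQH^*)\le\sigma^{-2}\,\mathbb E\|Hs\|^2 .
$$

(ii) *Let $y_j$ be a function of $(s_j,r_j)$, where $r_1,\dots,r_q$ are independent of each other and of $(s_1,\dots,s_q)$. Then $I(s_1,\dots,s_q;y_1,\dots,y_q)\le\sum_jI(s_j;y_j)$.*

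### B. Secret Sharing

**Definition 1.** A *scheme* with parameters $(n,m,k)$ and *block length* $\ell$ is a matrix $G=(G^{\rm enc}\ \ G^{\rm sec})$ of full column rank, where $G^{\rm enc}\in\mathbb C^{n\ell\times m\ell}$ and $G^{\rm sec}\in\mathbb C^{n\ell\times k\ell}$. A secret $s\in\mathbb C^{m\ell}$ is encoded as
$$
\hat s=G^{\rm enc}s+G^{\rm sec}r,
$$
where $r\sim\mathcal{CN}(0,\sigma^2I)$ is independent of $s$ and $\sigma^2>0$. Party $i$ receives the $i$th block of $\ell$ coordinates.

The scheme is *orthogonal* if $G^*G=I$. It is *fixed* if $G$ is deterministic, and *randomized* if $G$ is random and independent of $(s,r)$.

**Definition 2.** A scheme is *$(t,\delta)$-secure* if
$$
I(s;\hat s_{\mathcal T}\mid G)\le m\ell\,\delta
$$
for every set $\mathcal T$ of $t$ parties and every distribution of $s$ with $\|s\|_\infty\le1$.

For fixed schemes with $\ell=1$, these are the definitions of [1]. The schemes covered by (1) have $k=t$. Their columns are distinct columns of the Fourier matrix, so they become orthogonal after division by $\sqrt n$, which does not affect the leakage. The variances of orthogonal schemes can thus be compared directly with (1).

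*Remark 1.* If $G$ and $s$ are real, keeping only the real parts of the shares cannot increase the leakage. A secure scheme with real $G$ therefore gives a secure scheme over $\mathbb R$ with noise $\mathcal N(0,\sigma^2/2)$.

### C. Quaternionic Matrices

Let $\mathbb H$ denote the quaternions. For $x\in\mathbb H$, let $\rho(x)$ be the real $4\times4$ matrix of left multiplication by $x$, and apply $\rho$ to matrices entrywise. Then $\rho(AB)=\rho(A)\rho(B)$ and $\rho(A^*)=\rho(A)^T$. In particular, $\rho$ maps the group $\mathrm{Sp}(n)=\{U\in\mathbb H^{n\times n}:U^*U=I\}$ into the real orthogonal matrices. For real $V$ we have $\rho(V)=V\otimes I_4$.

For a positive semidefinite quaternionic matrix $A$, put $\operatorname{Det}A=(\det\rho(A))^{1/4}$. A quaternionic matrix is *standard Gaussian* if all its real components are independent with distribution $\mathcal N(0,1/4)$.

For $m\ge1$, $k\ge t\ge1$ and $\delta>0$, define
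$$
v(\delta)=\frac{t}{\delta\,\max\{k-t+\frac12,\ \frac{m\delta}4\}}. \tag{2}
$$
The next lemma is proved in the Appendix.

**Lemma 2.** *Let $Y\in\mathbb H^{t\times m}$ and $Z\in\mathbb H^{t\times k}$ be independent standard Gaussian matrices, where $k\ge t$, and let $W=Y^*(ZZ^*)^{-1}Y$. Then*
$$
\mathbb E\operatorname{Det}\big(I+W/v(\delta)\big)\le e^{m\delta}.
$$

The choice of $\mathbb H$ matters when $k=t$. A standard Gaussian scalar $z$ has $\mathbb E|z|^{-2}=\infty$ over $\mathbb R$ and $\mathbb C$, whereas $\mathbb E|z|^{-2}=2$ over $\mathbb H$. For this reason the real and complex analogues of the expectation in Lemma 2 are infinite at $k=t$.

## III. Secret Sharing from Quaternionic Matrices

### A. Construction and Security Analysis

Let $t\le k$ and $m+k\le n$. Draw $U$ from the Haar measure on $\mathrm{Sp}(n)$, for example by applying the Gram–Schmidt process to a standard Gaussian matrix. Independently, draw a diagonal $4n\times4n$ matrix $\Delta$ of independent uniform signs. Set
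$$
O=\rho(U)\Delta. \tag{3}
$$
The *quaternionic scheme* takes the first $4m$ columns of $O$ as $G^{\rm enc}$ and the next $4k$ columns as $G^{\rm sec}$. It is real and orthogonal, with block length $4$. Using $q$ copies side by side, with independent noise, gives a real orthogonal scheme with block length $4q$.

For use in Section IV, we allow the adversary to see linear combinations of the shares. A *view* is a real $t\times n$ matrix $V$, and its *leakage* is the supremum of
$$
\frac1{m\ell}I\big(s;(V\otimes I_\ell)\hat s\mid G\big)
$$
over all distributions with $\|s\|_\infty\le1$. A coalition of $t$ parties is the view formed by $t$ rows of $I_n$.

**Theorem 1.** *Let $1\le t\le k$, $m+k\le n$ and $\delta>0$.*

(a) *With $\sigma^2=v(\delta)$, every view of the randomized quaternionic scheme has leakage at most $\delta$. In particular, the scheme is $(t,\delta)$-secure.*

(b) *Fix a family of $\Lambda$ views and an integer $q\ge3\log(4\Lambda)/(m\delta)$, and let*
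$$
\sigma^2=\min\{4m,\,3/\delta\}\cdot v(\delta/3).
$$
*With probability at least $3/4$, $q$ independent draws of (3) give a fixed scheme in which every view in the family has leakage at most $\delta$. In particular, taking $\Lambda=\binom nt$ gives a fixed $(t,\delta)$-secure scheme.*

*For $k=t$, the variances in (a) and (b) are at most*
$$
\min\Big\{\frac{2t}\delta,\ \frac{4t}{m\delta^2}\Big\}\qquad\text{and}\qquad\min\Big\{\frac{24mt}\delta,\ \frac{108\,t}{m\delta^3}\Big\},
$$
*respectively.*

*Proof.* Fix a view $V$. Enlarging its row space can only increase the leakage, so we may assume that $V$ has $t$ orthonormal rows. Then $VU$ is uniformly distributed among the quaternionic $t\times n$ matrices with orthonormal rows. It therefore has the same distribution as $(\Xi\Xi^*)^{-1/2}\Xi$, where $\Xi\in\mathbb H^{t\times n}$ is standard Gaussian.

Let $U_1$ and $U_2$ consist of the first $m$ and the next $k$ columns of $VU$, and put
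$$
W=U_1^*(U_2U_2^*)^{-1}U_1 .
$$
The inverse exists almost surely because $k\ge t$. A common invertible left factor of $U_1$ and $U_2$ cancels in $W$, so $W$ is distributed as in Lemma 2.

The adversary observes $\rho(U_1)\Delta_1s+\rho(U_2)\Delta_2r$, where $\Delta_1,\Delta_2$ are diagonal blocks of $\Delta$. Multiplication by $\rho(U_2U_2^*)^{-1/2}$ turns this into $H\Delta_1s+z$, where $z\sim\mathcal{CN}(0,\sigma^2I)$ given $O$. The real matrix $H$ depends only on $U$ and satisfies $H^TH=\rho(W)$. Define
$$
F(Q)=\log\det(I+\sigma^{-2}HQH^T).
$$
This function is concave and increasing on positive semidefinite matrices, and
$$
F(\mu I)=4\log\operatorname{Det}(I+\mu W/\sigma^2)\qquad(\mu>0). \tag{4}
$$
By Lemma 1(i), the mutual information for a given $O$ is at most $F(\Delta_1Q\Delta_1)$, where $Q=\mathbb E[ss^*]$. The diagonal entries of $Q$ are at most $1$.

(a) The average of $\Delta_1Q\Delta_1$ over the signs is the diagonal part of $Q$, which is $\preceq I$. We apply Jensen's inequality first to the signs and then to $U$. By (4) and Lemma 2, the conditional mutual information is at most
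$$
\mathbb EF(I)\le4\log\mathbb E\operatorname{Det}\big(I+W/v(\delta)\big)\le4m\delta .
$$
Since $\ell=4$, this is the claim.

(b) Let $\mu=\min\{4m,3/\delta\}$. Every positive semidefinite $Q'$ with $\operatorname{tr}Q'\le4m$ satisfies
$$
F(Q')\le F(\mu I)+4m\delta/3. \tag{5}
$$
If $\mu=4m$, this follows from $Q'\preceq\mu I$. If $\mu=3/\delta$, note that the gradient of $F$ at $\mu I$ is $H^T(\sigma^2I+\mu HH^T)^{-1}H$, which lies between $0$ and $I/\mu$. Concavity then gives $F(Q')\le F(\mu I)+\operatorname{tr}(Q')/\mu$, and (5) follows.

Let $W_1,\dots,W_q$ be the matrices $W$ of the $q$ draws, and put
$$
D_V=\prod_{j=1}^q\operatorname{Det}\big(I+W_j/v(\delta/3)\big).
$$
By Lemma 1(ii), (4) and (5), the mutual information is at most $4\log D_V+4qm\delta/3$ for all admissible input distributions simultaneously.

Lemma 2 and independence give $\mathbb ED_V\le e^{qm\delta/3}$. By Markov's inequality,
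$$
\Pr\big[D_V>e^{2qm\delta/3}\big]\le e^{-qm\delta/3}\le\frac1{4\Lambda}.
$$
Thus, with probability at least $3/4$, all $\Lambda$ views have mutual information at most $4qm\delta=m\ell\delta$.

The bounds for $k=t$ follow from (2). ∎

### B. A Lower Bound on the Noise Variance

The converse uses a leave-one-out computation with Schur complements, a standard device in random matrix theory. Related extremal questions for subframes are discussed in [10].

**Theorem 2.** *Let $n\ge m+t$ and $0<\delta<t/n$. Every $(t,\delta)$-secure orthogonal scheme, fixed or randomized, with any $k$ and any block length, satisfies*
$$
\sigma^2\ge\frac{(1-\delta)(t-m\delta)}{\delta\,(n-m-t+1+m\delta)}. \tag{6}
$$

*Proof.* Complete $G$ to a unitary matrix by adding columns to $G^{\rm sec}$. This adds independent noise and cannot increase the leakage, so we may assume $k=n-m$. Put $E=G^{\rm enc}$, $a=k-t+1$ and $\zeta=\sigma^2-1$.

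Let the entries of $s$ be independent and uniform on $\{(\pm1\pm\mathrm i)/\sqrt2\}$. Given $G$, the shares have covariance
$$
\Gamma=\sigma^2I-\zeta EE^* .
$$
For a set $\mathcal T$ of parties, let $E_{\mathcal T}$ denote the corresponding rows of $E$ and $\Gamma_{\mathcal T}$ the corresponding principal submatrix of $\Gamma$. Define
$$
x(\mathcal T)=\operatorname{tr}\big(E_{\mathcal T}^*\Gamma_{\mathcal T}^{-1}E_{\mathcal T}\big).
$$

We first bound $x(\mathcal T)$ by the mutual information. Fix $G$ and let $w=E_{\mathcal T}^*\Gamma_{\mathcal T}^{-1}\hat s_{\mathcal T}$. Then $\mathbb E[w^*s]=\mathbb E\|w\|^2=x(\mathcal T)$. For every fixed vector $w_0$, the inequality $\cosh u\le e^{u^2/2}$ gives $\log\mathbb Ee^{2\operatorname{Re}(w_0^*s)}\le\|w_0\|^2$. The Donsker–Varadhan inequality, applied to the conditional law of $s$ given $\hat s_{\mathcal T}$, yields
$$
I(s;\hat s_{\mathcal T})\ge\mathbb E\big[2\operatorname{Re}(w^*s)-\|w\|^2\big]=x(\mathcal T).
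$$
Averaging over $G$, we obtain
$$
\mathbb E\,x(\mathcal T)\le m\ell\delta\qquad\text{whenever }|\mathcal T|\le t. \tag{7}
$$

If $\sigma^2\le1$, then $\Gamma\preceq I$ and $x(\mathcal T)\ge\|E_{\mathcal T}\|_F^2$. The average of the right side over sets of size $t$ is $m\ell t/n$, which contradicts (7). Hence $\zeta>0$. The formula for $\Gamma$ also gives
$$
\sigma^2\operatorname{tr}\Gamma_{\mathcal T}^{-1}=|\mathcal T|\ell+\zeta x(\mathcal T). \tag{8}
$$

For $|\mathcal T'|=t-1$, let $\Sigma$ be the Schur complement of $\Gamma_{\mathcal T'}$ in $\Gamma$. We have $\operatorname{tr}\Gamma=(m+\sigma^2k)\ell$ and $\Gamma^2=(1+\sigma^2)\Gamma-\sigma^2I$. Together with (8), these give
$$
\operatorname{tr}\Sigma=\operatorname{tr}\Gamma-\operatorname{tr}\big(\Gamma_{\mathcal T'}^{-1}(\Gamma^2)_{\mathcal T'}\big)=(m+\sigma^2a)\ell+\zeta x(\mathcal T'). \tag{9}
$$

Now choose $\mathcal T$ of size $t$ and $i\in\mathcal T$ uniformly, and set $\mathcal T'=\mathcal T\setminus\{i\}$. Given $\mathcal T'$, the index $i$ is uniform among the other $m+a$ parties. The diagonal block of $\Gamma_{\mathcal T}^{-1}$ belonging to party $i$ is $(\Sigma_{ii})^{-1}$. By Jensen's inequality, (9) and (7),
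$$
\mathbb E\operatorname{tr}\Gamma_{\mathcal T}^{-1}=t\,\mathbb E\operatorname{tr}\big[(\Sigma_{ii})^{-1}\big]\ge\frac{t\ell^2}{\mathbb E\operatorname{tr}\Sigma_{ii}}\ge\frac{t\ell(m+a)}{m+\sigma^2a+\zeta m\delta}.
$$
Writing $y=m\delta$ and using (7) and (8) once more, we find
$$
0\le(t+\zeta y)(m+\sigma^2a+\zeta y)-\sigma^2t(m+a)=\zeta\big[\sigma^2y(a+y)-(t-y)(m-y)\big].
$$
Since $\zeta>0$, this is (6). ∎

To compare the two theorems, take $k=n-m$ and $a=k-t+1$. For $\delta\le t/(2n)$ we have
$$
(1-\delta)(t-m\delta)\ge t-n\delta\ge t/2,\qquad a+m\delta\le6\max\{a-\tfrac12,\ m\delta/4\}.
$$
Thus $v(\delta)$ is at most $12$ times the bound (6). As $\delta\to0$, the ratio tends to $a/(a-\frac12)\le2$.

## IV. SDMM with the Inner Partitioning

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $A\in\mathbb F^{d_1\times d_2}$ and $B\in\mathbb F^{d_2\times d_3}$. Worker $i$ receives $\hat A_i,\hat B_i$ and returns their product. We say that a scheme has *recovery threshold* $R$ if any $R$ responses determine $AB$. As in [1], it is *$(X,\delta)$-secure* if
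$$
I(A;\hat A_{\mathcal X})\le d_1d_2\,\delta\qquad\text{and}\qquad I(B;\hat B_{\mathcal X})\le d_2d_3\,\delta
$$
for all sets $\mathcal X$ of $X$ workers and all input distributions with entries of modulus at most $1$.

### A. Encoding and Decoding

Let $n=M+2X$, assume $4M\mid d_2$, and draw one matrix $O$ as in (3). Split the inner index set $[d_2]$ into groups of size $4M$. Each group cuts a vector $a\in\mathbb F^{4M}$ out of every row of $A$ and a vector $b\in\mathbb F^{4M}$ out of every column of $B$. Encode these as
$$
\tilde a=O\begin{pmatrix}a\\r\\0\end{pmatrix},\qquad\tilde b=O\begin{pmatrix}b\\0\\r'\end{pmatrix}.
$$
The noise vectors $r,r'\in\mathbb F^{4X}$ are drawn independently for each $a$ and $b$. Their entries are $\mathcal{CN}(0,\sigma^2)$ over $\mathbb C$ and $\mathcal N(0,\sigma^2/2)$ over $\mathbb R$.

For $j\in[n]$, collect the $j$th blocks of four coordinates of all the vectors $\tilde a$ into a matrix $\tilde A_j\in\mathbb F^{d_1\times d_2/M}$. Form $\tilde B_j\in\mathbb F^{d_2/M\times d_3}$ in the same way. Since $O$ is real orthogonal, $\tilde a^T\tilde b=a^Tb$, and therefore
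$$
AB=\sum_{j=1}^n\tilde A_j\tilde B_j. \tag{10}
$$

*a) Summation scheme.* Use $N=M+2X$ workers and send $\tilde A_i,\tilde B_i$ to worker $i$. By (10), the sum of the responses is $AB$.

*b) Interpolation scheme.* Let $R=2n-1=2M+4X-1$ and $N=R+S$, where $S\ge0$. Let $\psi_1,\dots,\psi_n$ be the functions $\sqrt2\cos\nu\theta$ and $\sqrt2\sin\nu\theta$ for the positive $\nu\in\{\frac{n-1}2,\frac{n-3}2,\dots\}$, together with the constant $1$ if $n$ is odd. Each product $\psi_j\psi_{j'}$ has integer frequencies in $[-(n-1),n-1]$. Its constant term is $1$ if $j=j'$ and $0$ otherwise.

Worker $i$ receives the values of
$$
f(\theta)=\sum_{j=1}^n\tilde A_j\psi_j(\theta),\qquad g(\theta)=\sum_{j=1}^n\tilde B_j\psi_j(\theta)
$$
at $\theta_i=2\pi i/N$. The product $fg$ is a Laurent polynomial in $e^{\mathrm i\theta}$ with $R$ consecutive exponents, and by (10) its constant term is $AB$. Any $R$ responses determine it. The Vandermonde system to be solved is the same as in the real MatDot scheme of [1].

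### B. Security Analysis

**Theorem 3.** *Let $v$ be given by (2) with $m=M$ and $k=t=X$. Both schemes are $(X,\delta)$-secure over $\mathbb R$ and over $\mathbb C$ in each of the following cases.*

(a) *The matrix $O$ is random, $4M\mid d_2$, and $\sigma^2=v(\delta)\le2X/\delta$.*

(b) *Suitable fixed matrices $O_1,\dots,O_q$ are used cyclically for the groups, where $q\ge3\log\big(4\binom NX\big)/(M\delta)$ and $4qM\mid d_2$, and*
$$
\sigma^2=\min\{4M,3/\delta\}\,v(\delta/3)\le24MX/\delta .
$$

*Proof.* A coalition $\mathcal X$ sees $(V\otimes I_4)\tilde a$ for each encoded vector $\tilde a$. In the summation scheme, $V$ consists of rows of $I_n$. In the interpolation scheme, $V=(\psi_j(\theta_i))_{i\in\mathcal X,\,j\in[n]}$. In both cases $V$ is a view.

For (a), independence of $A$ and $O$ gives $I(A;\hat A_{\mathcal X})\le I(A;\hat A_{\mathcal X}\mid O)$. Given $O$, the $d_1d_2/(4M)$ vectors $a$ are encoded with independent noise. By Lemma 1(ii) and Theorem 1(a), each contributes at most $4M\delta$, for a total of $d_1d_2\delta$. The same holds for $B$, because the Haar measure is invariant under column permutations.

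For (b), apply Theorem 1(b) to the $\binom NX$ views, once for $A$ and once for $B$. Both conclusions hold with probability at least $1/2$, so suitable matrices exist. Lemma 1(ii) again completes the bound. The real case follows from Remark 1. ∎

### C. Complexity and Accuracy

The share sizes and the workers' computations are the same as for the inner partitioning in [1]. Each entry of a share is a real linear combination of $4(M+X)$ entries. For real data this takes $8(M+X)-1$ operations, about twice the cost in [1, Table I]. Drawing $O$ takes a number of operations cubic in $n$, independently of the sizes of $A$ and $B$. The decoder does not need $O$.

Suppose that response $i$ in the summation scheme carries an error of Frobenius norm at most $u\|\hat A_i\|_F\|\hat B_i\|_F$. Orthogonality gives
$$
\sum_i\mathbb E\|\hat A_i\|_F^2\le d_1d_2(1+X\sigma^2/M),
$$
and likewise for $B$. By the Cauchy–Schwarz inequality, the expected error of the sum is at most $u\,d_2\sqrt{d_1d_3}\,(1+X\sigma^2/M)$. In case (a), the last factor is at most $1+2X^2/(M\delta)$.

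**Example 1.** For $M=8$ and $N=M+2X$, the following values of $\delta\sigma^2$ guarantee $(X,\delta)$-security over $\mathbb C$.

| $X$ | $N$ | Equation (1) | Theorem 3(b) | Theorem 3(a) |
|---|---|---|---|---|
| 3 | 14 | $\approx5.2\cdot10^{5}$ | 576 | 6 |
| 5 | 18 | $\approx2.7\cdot10^{9}$ | 960 | 10 |
| 8 | 24 | $\approx2.5\cdot10^{14}$ | 1536 | 16 |

## V. SDMM with Many Stragglers and the Outer Partitioning

The interpolation scheme still solves a Vandermonde system, and (10) is specific to the inner partitioning. We address both points by replacing polynomials with functions on a Riemann surface of large genus.

### A. Codes from Covering Surfaces

Fix a compact connected hyperbolic Riemann surface $\mathcal Y$ of genus $2$. Magee, Naud and Puder [17] prove that, for every $\eta>0$, a uniformly random unramified cover of $\mathcal Y$ of degree $h$ has the same Laplace eigenvalues as $\mathcal Y$ in $[0,\frac3{16}-\eta]$, with multiplicity, with probability tending to $1$ as $h\to\infty$.

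Consequently, there are $\lambda>0$ and $h_0\ge2$ such that for every $h\ge h_0$ we can fix a connected unramified cover $\varphi:\mathcal Y_h\to\mathcal Y$ of degree $h$ whose first nonzero eigenvalue is at least $\lambda$.

Choose distinct points $y_0,y_1,\dots,y_b\in\mathcal Y$, and let $\Omega=\varphi^{-1}\{y_1,\dots,y_b\}$, so that $|\Omega|=bh$. For a divisor $D$ on $\mathcal Y$ whose support avoids $y_1,\dots,y_b$, define
$$
\mathcal C(D)=\{f|_\Omega: f\in L(\varphi^*D)\}\subseteq\mathbb C^\Omega .
$$
Here $L(\varphi^*D)$ consists of $0$ and the meromorphic functions on $\mathcal Y_h$ with $\operatorname{div}f+\varphi^*D\ge0$. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $\deg D\ge0$. There is a constant $c$, independent of $h$, such that*
$$
\|w\|_\infty\le h^c\,\|w_{\mathcal R}\|_\infty
$$
*for all $h\ge h_0$, all $w\in\mathcal C(D)$ and all $\mathcal R\subseteq\Omega$ with $|\mathcal R|\ge(\deg D+1)h$.*

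### B. Construction and Security Analysis

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $P,X,N$ be positive integers with $R:=2P+2X+\lceil\varepsilon N\rceil\le N$. Then there is a fixed scheme over $\mathbb C$ with $N$ parties, $m=P$ and $\ell=1$ such that:*

(i) *$\|G^{\rm enc}\|\le N^C$ and $\|G^{\rm sec}\|\le1$.*

(ii) *For every $\delta>0$, it is $(X,\delta)$-secure with $\sigma^2=N^C/\delta$.*

(iii) *For every set $\mathcal R$ of $R$ parties and every $p\in[P]$, there are coefficients $c_i$ with $\sum_{i\in\mathcal R}|c_i|\le N^C$ such that*
$$
s_ps'_p=\sum_{i\in\mathcal R}c_i\,\hat s_i\hat s'_i
$$
*for all secrets $s,s'$ and all their sharings $\hat s,\hat s'$.*

*Proof.* For a linear code $\mathcal C$, let $\mathcal C^2$ be the span of the coordinatewise products of two codewords. We first construct a code $\mathcal C$ of length at least $N+P$ that contains the all-one vector and has two properties, with $\kappa\le N^{C'}$ and $C'$ depending only on $\varepsilon$.

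- *Extension.* Every vector $u$ on at most $P+X$ coordinates extends to a codeword of norm at most $\kappa\|u\|$.
- *Recovery.* We have $\|w\|_\infty\le\kappa\|w_{\mathcal R}\|_\infty$ for all $w\in\mathcal C^2$ and all sets $\mathcal R$ of at least $R$ coordinates.

Below any bound on $N$ that depends only on $\varepsilon$, there are finitely many parameter choices. For these, a Reed–Solomon code of dimension $P+X$ works if $C'$ is large enough. We may therefore assume that $N$ is large. Set
$$
b=\lceil36/\varepsilon\rceil,\qquad h=\lceil2N/b\rceil,\qquad d=\lceil(P+X)/h\rceil+3 .
$$
Then $h\ge h_0$, $9h\le\varepsilon N$, $|\Omega|\ge2N$ and $d\le b/4+4\le b$. Take $\mathcal C=\mathcal C(dy_0)$. Since $d\le b$, we will apply Lemma 3 to only finitely many divisors for each $\varepsilon$.

We have $\mathcal C^2\subseteq\mathcal C(2dy_0)$ and $(2d+1)h\le2(P+X)+9h\le R$. Lemma 3 gives the recovery property.

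For the extension property, we identify the dual code under the bilinear dot product. Fix a meromorphic differential $\omega$ on $\mathcal Y$ with simple poles at $y_0,y_1,\dots,y_b$ and residues $-b,1,\dots,1$. It exists because the residues sum to zero. The divisor
$$
D'=\operatorname{div}\omega+y_1+\dots+y_b-dy_0
$$
has degree $b-d+2$, and its support avoids $y_1,\dots,y_b$. For $f\in L(\varphi^*(dy_0))$ and $g\in L(\varphi^*D')$, the residue theorem applied to $fg\,\varphi^*\omega$ gives $\sum_{x\in\Omega}f(x)g(x)=0$.

Write $J=\varphi^*(dy_0)$, $K=\operatorname{div}\varphi^*\omega$ and $l(\cdot)=\dim L(\cdot)$. The cover is unramified, so $\varphi^*D'=K+\Omega-J$. By the Riemann–Roch theorem,
$$
\dim\mathcal C+\dim\mathcal C(D')=l(J)-l(J-\Omega)+l(K+\Omega-J)-l(K-J)=|\Omega| .
$$
Hence $\mathcal C^\perp=\mathcal C(D')$.

Let $\mathcal T\subseteq\Omega$ with $|\mathcal T|\le P+X\le(d-3)h$. Its complement has at least $(\deg D'+1)h$ points. By Lemma 3,
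$$
\|w_{\mathcal T}\|\le\kappa_0\|w_{\Omega\setminus\mathcal T}\|\quad\text{for all }w\in\mathcal C^\perp,\qquad\kappa_0=\sqrt{bh}\,h^c .
$$
For $u\in\mathbb C^{\mathcal T}$, the functional $w_{\Omega\setminus\mathcal T}\mapsto-u^Tw_{\mathcal T}$ is therefore well defined on the restriction of $\mathcal C^\perp$ and has norm at most $\kappa_0\|u\|$. Represent it by a vector $u'\in\mathbb C^{\Omega\setminus\mathcal T}$ of at most that norm. Then $(u,u')$ is orthogonal to $\mathcal C^\perp$, so it lies in $\mathcal C$. This proves the extension property.

We now define the scheme. Choose disjoint sets $\mathcal P$ and $\mathcal N$ of $P$ and $N$ coordinates. Let $\mathcal C_0$ be the subcode that vanishes on $\mathcal P$, and let $E(s)$ be the codeword of least norm that equals $s$ on $\mathcal P$. The map $E$ is linear, and its image is orthogonal to $\mathcal C_0$ in the Hermitian inner product.

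The shares are the coordinates in $\mathcal N$ of $E(s)+\xi$, where $\xi\in\mathcal C_0$ has independent $\mathcal{CN}(0,\sigma^2)$ coefficients in an orthonormal basis. Since $\mathcal C\subseteq\mathcal C^2$, the recovery property shows that restriction to $\mathcal N$ is injective on $\mathcal C$. Thus the generator matrix has full column rank. We have $\|G^{\rm sec}\|\le1$, and the extension property gives $\|G^{\rm enc}\|\le\kappa$.

Let $\mathcal X\subseteq\mathcal N$ be a coalition of size $X$. Let $E_{\mathcal X}(s)$ be the codeword of least norm that equals $s$ on $\mathcal P$ and $0$ on $\mathcal X$. It is linear in $s$ and has norm at most $\kappa\|s\|$. The vector $Hs:=E(s)-E_{\mathcal X}(s)$ is the orthogonal projection of $-E_{\mathcal X}(s)$ onto $\mathcal C_0$, so $\|Hs\|\le\kappa\|s\|$. The coalition's shares are coordinates of $Hs+\xi$. By data processing and Lemma 1(i), applied in $\mathcal C_0$,
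$$
I(s;\hat s_{\mathcal X})\le\kappa^2P/\sigma^2 .
$$

Finally, by the recovery property, $w_{\mathcal R}\mapsto w_p$ is a well-defined functional on the restriction of $\mathcal C^2$ to $\mathcal R$, with norm at most $\kappa$ with respect to $\|\cdot\|_\infty$. The Hahn–Banach theorem represents it by coefficients with $\sum_i|c_i|\le\kappa$. We apply it to the product of the two codewords underlying $\hat s$ and $\hat s'$. All three claims follow with $C=2C'$. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Over $\mathbb C$ there exist $(X,\delta)$-secure linear SDMM schemes with $N$ workers and recovery threshold*

- *$2M+2X+\lceil\varepsilon N\rceil$ for the inner partitioning into $M$ blocks,*
- *$2KL+2X+\lceil\varepsilon N\rceil$ for the outer partitioning of $A$ into $K$ row blocks and $B$ into $L$ column blocks,*

*whenever this threshold is at most $N$. The noise variance is $N^C/\delta$, and all encoding and decoding coefficients have modulus at most $N^C$, where $C$ depends only on $\varepsilon$.*

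*Proof.* Apply Theorem 4 entrywise, with independent noise, to two lists of $P$ matrices. The identity in (iii) is bilinear, so any $R$ responses give the $P$ products of corresponding matrices.

For the inner partitioning, take $P=M$, use the pairs $(A_j,B_j)$, and add the products. For the outer partitioning, take $P=KL$ and use all pairs $(A_j,B_{j'})$. Adding the products multiplies the coefficient bound by at most $N$. Repeating the blocks multiplies the leakage per input symbol by at most $N$. Lemma 1(ii) completes the proof, with $C$ increased by $1$. ∎

## VI. Conclusion

We have shown that analog secret sharing and SDMM do not need a noise variance exponential in the number of colluding parties. For the inner partitioning, a random quaternionic encoding achieves variance $2X/\delta$ with the worker counts of the real schemes of [1]. Codes on covering surfaces give polynomial bounds over $\mathbb C$ for both partitionings and for many stragglers.

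Three questions are left open. First, we do not know whether the additional factor for fixed matrices in Theorem 1(b) is necessary. Second, Theorem 2 matches Theorem 1(a) when $k=n-m$, whereas Section IV uses $k=(n-m)/2$, so we have not shown that $2X/\delta$ has the optimal order for SDMM. Third, Theorem 4 is an existence result with an unspecified exponent, and an explicit version would be needed in practice.

## Appendix

### A. Proof of Lemma 2

The product and Schur complement formulas for $\operatorname{Det}$ follow from the real ones through $\rho$. In particular, the determinant of a Gram matrix is the product of the squared distances of each vector from the span of the preceding ones.

By the Schur complement formula, adding $1$ to a diagonal entry of a positive definite matrix adds the complementary principal minor to its determinant. Repeating this for every diagonal entry, and passing to semidefinite matrices by continuity, gives
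$$
\operatorname{Det}(I+\eta W)=\sum_{J\subseteq[m]}\eta^{|J|}\operatorname{Det}W_J\qquad(\eta>0), \tag{11}
$$
where $W_J$ is the principal submatrix indexed by $J$. The terms with $|J|>t$ vanish.

If $z\in\mathbb H^d$ is standard Gaussian, then $4\|z\|^2$ is chi-squared with $4d$ degrees of freedom. Therefore
$$
\mathbb E\|z\|^2=d,\qquad\mathbb E\|z\|^{-2}=\frac1{d-\frac12}. \tag{12}
$$

Let $|J|=j\le t$, let $Y_J$ consist of the columns of $Y$ indexed by $J$, and put $\Theta=(ZZ^*)^{-1}$. Write $Y_J=QT$, where $Q$ has orthonormal columns and $T$ is square. Then
$$
\operatorname{Det}W_J=\operatorname{Det}(Y_J^*Y_J)\,\operatorname{Det}(Q^*\Theta Q).
$$
The first factor is a product of independent squared Gaussian norms in dimensions $t,t-1,\dots,t-j+1$.

The matrix $\Theta$ is independent of $Y$, and its law is invariant under conjugation by $\mathrm{Sp}(t)$. Given $Y$, the second factor is thus distributed as
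$$
\operatorname{Det}\Theta_{[j]}=\frac{\operatorname{Det}(Z'Z'^*)}{\operatorname{Det}(ZZ^*)},
$$
where $Z'$ consists of the last $t-j$ rows of $Z$. This is the reciprocal of a product of independent squared Gaussian norms in dimensions $k-t+1,\dots,k-t+j$.

Put $\alpha=k-t+\frac12$, $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$ and $x=\eta mt$. By (11) and (12),
$$
\mathbb E\operatorname{Det}(I+\eta W)=\sum_{j=0}^{\min\{m,t\}}\binom mj\frac{t(t-1)\cdots(t-j+1)}{(\alpha)_j}\,\eta^j\le\sum_{j\ge0}\frac{x^j}{j!\,(\alpha)_j}.
$$
Since $(\alpha)_j\ge\alpha^j$, the last sum is at most $e^{x/\alpha}$. Since $(\alpha)_j\ge(\frac12)_j=(2j)!/(4^jj!)$, it is also at most $\cosh(2\sqrt x)\le e^{2\sqrt x}$.

For $\eta=1/v(\delta)$ we have $x=\max\{\alpha m\delta,(m\delta)^2/4\}$, so one of these two exponential bounds equals $e^{m\delta}$. ∎

### B. Proof of Lemma 3

Implied constants may depend on $\mathcal Y$, $\lambda$, the points $y_j$ and $D$, but not on $h$, $w$ or $\mathcal R$. We use three standard facts about heat kernels [18, Ch. 7]:

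- On a compact surface, the heat kernel has an eigenfunction expansion.
- Summing the heat kernel of a cover over a fiber gives the heat kernel of the base.
- On the hyperbolic plane, the kernel at distance $r$ and time $\tau\le1$ is $O(\tau^{-1}e^{-r^2/(8\tau)})$.

Let $p_\tau$ be the heat kernel of $\mathcal Y_h$, a surface of area $4\pi h$. By the second fact, for $\tau\ge1$ and all $x,z$,
$$
p_\tau(x,z)=O(1),\qquad\sum_{x'\in\Omega}p_\tau(x',z)=O(1). \tag{13}
$$
The eigenfunction expansion and the Cauchy–Schwarz inequality then give
$$
\Big|p_\tau(x,z)-\frac1{4\pi h}\Big|\le e^{-\lambda(\tau-1)}\sqrt{p_1(x,x)\,p_1(z,z)}=O(e^{-\lambda(\tau-1)}).
$$
Set $\tau_0=1+\lambda^{-1}\log h$ and $\Phi(x,z)=\int_0^{\tau_0}p_\tau(x,z)\,d\tau\ge0$. The Green function of $\mathcal Y_h$ satisfies
$$
\mathcal G(x,z)=\int_0^\infty\Big(p_\tau(x,z)-\frac1{4\pi h}\Big)d\tau=\Phi(x,z)+O\Big(\frac{\log h}h\Big). \tag{14}
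$$

Let $w=f|_\Omega$ with $f\ne0$. The divisor $\mathcal Z=\operatorname{div}f+\varphi^*D$ is effective of degree $h\deg D$. We treat it as a multiset of points. The function
$$
\log|f|+2\pi\sum_z\operatorname{ord}_z(f)\,\mathcal G(\cdot,z)
$$
is harmonic on the compact connected surface $\mathcal Y_h$, so it equals a constant $c_f$.

The sum of $\mathcal G(x,\cdot)$ over the fiber above $y$ is the Green function of $\mathcal Y$ at $(\varphi(x),y)$. Since the support of $D$ avoids $y_1,\dots,y_b$, the contribution of $\varphi^*D$ is $O(1)$ for $x\in\Omega$. With (14), we obtain
$$
\log|f(x)|=c_f-2\pi\sum_{z\in\mathcal Z}\Phi(x,z)+O(\log h)\qquad(x\in\Omega). \tag{15}
$$
As $\Phi\ge0$, it follows that $\log\|w\|_\infty\le c_f+O(\log h)$. It remains to find a point of $\mathcal R$ at which the sum in (15) is $O(\log h)$.

Choose $r_0>0$ such that the lifts of $y_1,\dots,y_b$ to the hyperbolic plane are at mutual distance at least $2r_0$. Each point of $\mathcal Z$ is then at distance less than $r_0$ from at most one point of $\Omega$. Let $\mathcal R'$ be the set of points of $\mathcal R$ at distance at least $r_0$ from every point of $\mathcal Z$. We have
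$$
|\mathcal R'|\ge|\mathcal R|-h\deg D\ge h .
$$

Fix $z\in\mathcal Z$. For $\tau\le1$ and $r\ge r_0$, the heat kernel of the hyperbolic plane is $O(e^{-r^2/16})$. A ball of radius $r$ contains $O(e^r)$ lifts of points of $\Omega$, because these lifts are $2r_0$-separated. Summing over the lifts gives $\sum_{x\in\mathcal R'}p_\tau(x,z)=O(1)$ for $\tau\le1$. By (13), the same bound holds for $\tau\ge1$. Hence
$$
\sum_{x\in\mathcal R'}\Phi(x,z)=O(\tau_0)=O(\log h).
$$

Now sum over the $h\deg D$ points of $\mathcal Z$ and divide by $|\mathcal R'|\ge h$. Some $x\in\mathcal R'$ satisfies $\sum_{z\in\mathcal Z}\Phi(x,z)=O(\log h)$. For this $x$, (15) gives
$$
\log|f(x)|\ge c_f-O(\log h)\ge\log\|w\|_\infty-O(\log h).
$$
This proves the lemma. ∎

## References

[1] O. Makkonen and C. Hollanti, "Analog secure distributed matrix multiplication," arXiv:2508.17479, 2025.

[2] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," in *Proc. IEEE GLOBECOM*, 2018.

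[3] N. Mital, C. Ling, and D. Gündüz, "Secure distributed matrix computation with discrete Fourier transform," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[4] R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, "GASP codes for secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] M. Soleymani, H. Mahdavifar, and A. S. Avestimehr, "Analog Lagrange coded computing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, 2021.

[6] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135, 2026.

[7] A. Sharma, R. Borah, and J. Harshan, "Basis selection for analog coded computing under differential privacy constraints," arXiv:2610.26385, 2026.

[8] V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," arXiv:2309.16105, 2023.

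[9] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," *Linear Algebra Appl.*, vol. 437, 2012.

[10] M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, "Asymptotic frame theory for analog coding," arXiv:2108.12618, 2021.

[11] A. Ramamoorthy and L. Tang, "Numerically stable coded matrix computations via circulant and rotation matrix embeddings," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[12] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] M. Fahim and V. R. Cadambe, "Numerically stable polynomially coded computing," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[14] K. Aomoto, "Jacobi polynomials associated with Selberg integrals," *SIAM J. Math. Anal.*, vol. 18, 1987.

[15] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," in *Proc. CRYPTO*, 2006.

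[16] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019.

[17] M. Magee, F. Naud, and D. Puder, "A random cover of a compact hyperbolic surface has relative spectral gap $\frac3{16}-\varepsilon$," *Geom. Funct. Anal.*, vol. 32, 2022.

[18] P. Buser, *Geometry and Spectra of Compact Riemann Surfaces*. Birkhäuser, 1992.
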